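# From finite differences to investors' preference: A short proof of the logarithmic demixing rates for the exponential inverse utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of the theorem of Ritov and Härdle on demixing exponential inverse utilities in a biased sample model. Let the mixing density on $(0,\infty)$ be bounded, with two bounded derivatives. If the mixture can be estimated at a polynomial rate on some interval, then the density at a point can be estimated with error $\mathcal O_p(1/\log n)$, whatever its support. No estimator based on the biased sample has error $o_p\{(\log n)^{-2}\}$ uniformly, even when the support is bounded and known. Both bounds improve on the original ones.

*Key Words and Phrases:* Biased sample. Empirical pricing kernel. Laplace transform. Finite difference. Jackson kernel.

*AMS subject classification:* 62G07, 62G20, 62P20.

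*JEL subject classifications:* C14, D81.

## 1 Introduction

In a biased sample model the observations $X_1,\dots,X_n$ have density

$$p(x)=\frac{q(x)w(x)}{\int q(y)w(y)\,dy},\tag{1}$$

where $q$ is a reference density and $w$ is a weight. The theory of such models goes back to Vardi (1985) and Gill, Vardi and Wellner (1988). In the study of the empirical pricing kernel (EPK), $q$ is the risk neutral density, $p$ is the historical density, and $1/w$ is the marginal utility of the market. Detlefsen, Härdle and Moro (2007) write the inverse utility $\psi$ of the market as a mixture over types of investors. The problem is to recover the mixing density $f$.

Ritov and Härdle (2007), hereafter RH, showed that for exponential inverse utilities this can be done, but only very slowly. Their main result, Theorem 4.1, assumes that $f,f',f''$ are bounded and that $\psi$ is estimable at a polynomial rate. It makes two assertions about the estimation of a value $f(s)$:

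(i) an error $\mathcal O_p(n^{-\alpha\log\log n/\log n})=\mathcal O_p\{(\log n)^{-\alpha}\}$ is attainable for some $\alpha>0$;

(ii) an error $\mathcal O_p(n^{-\alpha/\log\log n})$ is unattainable, in the minimax sense, for some $\alpha>0$.

Their proof of (i) is written for compactly supported $f$ and $\alpha<1$. A journal version appeared as Ritov and Härdle (2010). Our numbering and comparisons refer to the 2007 text.

Both halves of the argument in RH depend on a uniform bound for the high derivatives of $(1-x^2)^m$. That bound is obtained by locating the largest term of an alternating Leibniz sum and estimating it with Stirling's formula. It is then combined with repeated integration by parts and a normal approximation.

We need none of these steps, and no derivative beyond the second is estimated. For (ii) we take a finite difference of a single bump. Its terms have disjoint supports, so its smoothness is evident, and the binomial theorem gives its transform. For (i) we substitute $\cos\theta=e^{-h\xi}$. Values of $\psi$ then yield Fourier coefficients, and what remains is the bias of a symmetric kernel. This proves (i) with $\alpha=1$ and no support condition, and (ii) for every $\alpha>0$. We also prove that the two samples used for (ii) are indistinguishable, a step that RH only assert.

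The tools are classical. Logarithmic rates for other mixtures were found by Zhang (1995), Hengartner (1997), and Roueff and Rydén (2005). The estimator closest to ours is that of Rebafka and Roueff (2015), who expand a compactly supported density in Legendre polynomials of $e^{-\xi}$ and use its Laplace transform on a growing range. Smoothing Chebyshev moments with the kernel of Jackson (1912) is known as the kernel polynomial method, see Weisse et al. (2006). Bailas, Hashimoto and Ishikawa (2020) use Chebyshev polynomials of an exponential for Laplace inversion.

The lower bound follows Le Cam's two-point method, see Tsybakov (2009, Chapter 2). Alternating binomial weights are a familiar way to match moments, as in Diakonikolas, Kane and Stewart (2015, Appendix B). Fathallah (2026, Lemma 2.1) cancels moments with disjoint bumps in a Poisson mixture, choosing the weights by an extreme point argument. Lee and Kennedy (2026) obtain pointwise bounds for binomial mixtures from blocks of Legendre polynomials. No result of these papers, or of RH, is used below.

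Section 2 describes the model. Section 3 states the theorem and adds an example, not needed for its proof, in which $1/\log n$ is also a lower bound. The theorem is proved in Appendix A.

## 2 EPK: The model and the comparison of two samples

An investor of type $\xi>0$ has the inverse utility

$$g(u;\xi)=\xi^{-1}(e^{u\xi}-1)+1.\tag{2}$$

For a density $f$ on $(0,\infty)$ let $\psi_f(u)=\int g(u;\xi)f(\xi)\,d\xi$. Thus

$$\psi_f(0)=1,\qquad \psi_f'(u)=\int e^{u\xi}f(\xi)\,d\xi .$$

As in equation (6) of RH, the observations are independent with density $p_f$ given by (1), where the weight is defined by

$$w_f\{\psi_f(u)\}=\psi_f'(u),$$

and $w_f=0$ off the range of $\psi_f$.

Suppose $f$ is supported in $[0,B]$. Then $\psi_f(\infty)=\infty$, $\psi_f'(-\infty)=0$, and $w_f'\circ\psi_f=\psi_f''/\psi_f'\in[0,B]$. Hence

$$w_f\text{ is nondecreasing and $B$-Lipschitz on }\mathbb R.\tag{3}$$

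Such a weight grows linearly, so (1) makes sense only if $q$ has a finite mean. Accordingly, $q$ is any known density on $(0,\infty)$ with a finite mean, and we consider those $f$ for which $c_f=\int qw_f$ is positive and finite. A subscript $i$ will stand for $f_i$.

Let $f_0$ be fixed, and let $f_1$ depend on $n$ in such a way that

$$\int q\,|w_1-w_0|=o(1/n).\tag{4}$$

Then $\int|p_1-p_0|\le 2c_0^{-1}\int q|w_1-w_0|=o(1/n)$, so the total variation distance between the laws of the two samples tends to 0. It follows that every estimator $\tilde f(s)$ satisfies

$$\max_{i=0,1}\ \mathrm P_i\Big\{|\tilde f(s)-f_i(s)|\ge\tfrac12|f_1(s)-f_0(s)|\Big\}\ge\tfrac12-o(1),\tag{5}$$

because the two events cover the sample space.

## 3 EPK: Logarithmic rates of demixing

Write $\|f\|=\max_{j=0,1,2}\sup|f^{(j)}|$ and $\psi=\psi_f$. Like RH, we build on a preliminary estimator of $\psi$. Their rate hypothesis is needed only in the following weak form.

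**A1.** There are $\gamma>0$, a compact interval $I$ of positive length on which $\psi$ is finite, and an estimator $\hat\psi$, such that $\int_I|\hat\psi-\psi|=\mathcal O_p(n^{-\gamma})$.

Assumption A1 follows from a polynomial rate in the supremum norm, in $L_2$, or for $\sup_{u\in I}\mathrm E|\hat\psi(u)-\psi(u)|$. The interval may be arbitrarily short.

### 3.1 The exponential inverse utility

**Theorem 3.1** *Let $g$ be as in (2), and fix $s>0$.*

*(i) If $\|f\|<\infty$ and A1 holds, then there is an estimator, linear in $\hat\psi$ and otherwise depending only on $s,I,\gamma,n$, such that*

$$\hat f(s)-f(s)=\mathcal O_p(1/\log n).$$

*The bound is uniform over any class on which $\|f\|$ and $\int_I|\psi|$ are bounded and A1 holds uniformly.*

*(ii) Let $f_0$ be a density in the model of Section 2, with bounded support, $\|f_0\|<\infty$ and $f_0(s)>0$. For $r>0$ let $\mathcal N$ be the set of densities in the model that vanish off the support of $f_0$ and satisfy $\|f-f_0\|\le r$. There is $c>0$ such that every estimator based on $X_1,\dots,X_n$ satisfies*

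$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal N}\mathrm P_f\big\{|\tilde f(s)-f(s)|\ge c(\log n)^{-2}\big\}\ge\tfrac12 .$$

See Appendix A for the proof. Part (i) is the first assertion of RH with $\alpha=1$. Part (ii) gives the second for every $\alpha>0$, since $n^{-\alpha/\log\log n}=o\{(\log n)^{-2}\}$.

### 3.2 Unbounded support and a matching lower bound

The lower bound above uses only densities of bounded support. An exponential tail gives a larger one, at least when $q$ has bounded support.

**Theorem 3.2** *Suppose $q$ is supported in $[0,R]$, and fix $s>0$. Let $f_0(\xi)=4^4\xi^3e^{-4\xi}/6$. For large $n$ there are densities $f_1\le 2f_0$, with $\|f_1\|$ bounded, such that (5) holds and $f_1(s)-f_0(s)$ is of exact order $1/\log n$.*

*Proof.* For large $\omega$ put

$$f_1(\xi)=Z^{-1}f_0(\xi)\{1+\omega^{-2}\sin(\omega\sqrt\xi)\},$$

where $Z$ normalizes. Then $f_1\le2f_0$, and the factor $\xi^3e^{-4\xi}$ keeps $\|f_1\|$ bounded.

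The function $\psi_0(u)=\frac43(1-u/4)^{-3}-\frac13$ maps a compact interval $K\subset(-\infty,4)$, containing 0, onto $[-1/4,R+1]$. The weight $w_0(x)=\{(3x+1)/4\}^{4/3}$ is Lipschitz on this image. For $u\in K$ and $v=4-u$, the substitution $\xi=y^2$ gives

$$\int_0^\infty\xi^3e^{-v\xi}\sin(\omega\sqrt\xi)\,d\xi=\int_{-\infty}^\infty y^7e^{-vy^2}\sin(\omega y)\,dy=\sqrt{\frac\pi v}\,\frac{\partial^7}{\partial\omega^7}e^{-\omega^2/(4v)} .$$

Uniformly on $K$ this is $\mathcal O(\varepsilon)$, where $\varepsilon=e^{-\beta\omega^2}$ for some $\beta>0$. Hence $Z-1$, $\psi_1'-\psi_0'$ and $\psi_1-\psi_0$ are $\mathcal O(\varepsilon)$ on $K$. For large $\omega$, every $x\in[0,R]$ is therefore $\psi_1(u)$ for some $u\in K$, and

$$|w_1(x)-w_0(x)|\le|\psi_1'(u)-\psi_0'(u)|+|w_0\{\psi_0(u)\}-w_0\{\psi_1(u)\}|=\mathcal O(\varepsilon).$$

Take the least $\omega>0$ with $\beta\omega^2\ge2\log n$ and $\sin(\omega\sqrt s)=1$. Then (4) holds, and $f_1(s)-f_0(s)\sim f_0(s)\omega^{-2}$. □

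For such $q$, therefore, $1/\log n$ is the exact minimax rate over any class that contains these densities and meets the uniformity conditions of Theorem 3.1(i).

## A Appendix: Proof of Theorem 3.1

**The negative result.** Choose $d,\kappa>0$ with $f_0\ge\kappa$ on $[s-2d,s+2d]\subset(0,\infty)$. Integrating over $[s+d,s+2d]$ when $u\ge0$, and over $[s-2d,s-d]$ when $u<0$, we get

$$\psi_0'(u)\ge\kappa d\,e^{us+d|u|}.\tag{6}$$

Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)$, with $0\le\varphi\le1=\varphi(0)$. Let $\eta=r/\|\varphi\|$, $k=\lceil\log n\rceil$ and $h=d/(2k+1)$. Define $f_1=f_0+\Delta$, where

$$\Delta(\xi)=\eta h^2\binom{2k}{k}^{-1}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\,\varphi\Big(\frac{\xi-s}{h}-j\Big).$$

The bumps have disjoint supports inside $[s-d,s+d]$, and the central binomial coefficient is the largest. Hence, for large $n$,

$$\Delta(s)=\eta h^2,\qquad|\Delta|\le\eta h^2\le\kappa,\qquad\|\Delta\|\le r .$$

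By the binomial theorem,

$$\int e^{u\xi}\Delta(\xi)\,d\xi=\eta h^3\binom{2k}{k}^{-1}e^{us}\,(2-2\cosh uh)^k\int e^{uht}\varphi(t)\,dt.\tag{7}$$

This vanishes at $u=0$, so $f_1$ is a density. With $z=e^{h|u|}$, the last integral is at most $z$, and

$$0\le 2\cosh uh-2=(z-1)^2/z\le z-1\le z^2/4 .$$

Thus (7) is at most $\eta h^34^{-k}e^{us+d|u|}$ in absolute value. Put $\varepsilon=4^{-k}=o(1/n)$. Once $\eta h^3\le\kappa d$, (6) gives

$$|\psi_1'-\psi_0'|\le\varepsilon\psi_0'\quad\text{on }\mathbb R,\tag{8}$$

and integration from 0 gives $|\psi_1-\psi_0|\le\varepsilon|\psi_0-1|$.

We pass to the weights. Let $[0,B]$ contain the support of $f_0$. At $x=\psi_0(u)$ we have, by (3),

$$\begin{aligned}|w_1(x)-w_0(x)|&\le|w_1\{\psi_0(u)\}-w_1\{\psi_1(u)\}|+|\psi_1'(u)-\psi_0'(u)|\\&\le\varepsilon\{B|x-1|+w_0(x)\}.\end{aligned}\tag{9}$$

The final bound also holds for $x\le\psi_0(-\infty)$. Indeed, it holds at that endpoint by continuity, and as $x$ decreases further, $w_0$ stays 0, $w_1$ does not increase, and $|x-1|$ grows.

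Integrating (9) against $q$ proves (4). In particular $c_1>0$ and $f_1\in\mathcal N$ for large $n$. Since $\Delta(s)/2\sim\eta d^2/\{8(\log n)^2\}$, part (ii) follows from (5) with $c=\eta d^2/9$.

**The positive result.** Let $\delta=\int_I|\hat\psi-\psi|$. The constants below depend only on $s$, $I$, and upper bounds for $\|f\|$ and $\int_I|\psi|$.

Write $I=[a-\ell,a+2\ell]$, and put $F=\chi f$, where $\chi(\xi)=e^{a\xi}\{(e^{\ell\xi}-1)/\xi\}^2$. By (2) and Tonelli's theorem, for $0\le t\le\ell$,

$$L(t)\equiv\int_{a-t}^{a-t+\ell}\{\psi(u+\ell)-\psi(u)\}\,du=\int_0^\infty e^{-t\xi}F(\xi)\,d\xi .$$

In particular $L(0)\le\int_I|\psi|$. Replacing $\psi$ by $\hat\psi$ gives an estimator $\hat L$ with $|\hat L-L|\le\delta$ on $[0,\ell]$.

Let $m$ be a large integer, and now let $h=\ell/(2m)$. Substitute

$$\cos\theta=e^{-h\xi},\qquad G(\theta)=F(\xi)\tan\theta,\qquad0<\theta<\pi/2 .$$

Then $d\xi/d\theta=h^{-1}\tan\theta$, so $G\,d\theta=hF\,d\xi$. The point $s$ corresponds to $\theta_s\sim\sqrt{2hs}$, which is of order $m^{-1/2}$. Set $G=0$ at 0 and on $[\pi/2,\pi]$, and extend it to be even and $2\pi$-periodic. We estimate $G(\theta_s)$ from the Fourier coefficients of $G$.

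Write $\cos k\theta=\sum_{j\le k}\tau_{kj}\cos^j\theta$. The recursion $\cos(k+1)\theta=2\cos\theta\cos k\theta-\cos(k-1)\theta$ shows that $\sum_j|\tau_{kj}|\le3^k$. For $0\le k<2m$,

$$b_k\equiv\int_0^\pi G(\theta)\cos k\theta\,d\theta=h\sum_{j\le k}\tau_{kj}L(jh).$$

Replacing $L$ by $\hat L$ gives $\hat b_k$, with $|\hat b_k-b_k|\le3^kh\delta$.

We smooth with Jackson's kernel

$$J(t)=\lambda^{-1}\Big|\sum_{j=0}^{m-1}e^{ijt}\Big|^4=\frac1{2\pi}\sum_{|k|<2m}\rho_ke^{ikt},$$

where $\lambda$ makes $\int_{-\pi}^\pi J=1$. As $J$ is an even density, $\rho_k=\rho_{-k}\in[-1,1]$. The sum over $j$ has modulus at most $\min(m,\pi/|t|)$ on $[-\pi,\pi]$, and real part at least $m/2$ when $|t|\le1/m$. Hence $\lambda\ge m^3/8$ and

$$J(t)\le8\min(m,\pi^4m^{-3}t^{-4})\quad(|t|\le\pi),\qquad\int_0^\pi t^2J(t)\,dt=\mathcal O(m^{-2}).\tag{10}$$

Our estimator is

$$\hat f(s)=\frac{\hat G}{\chi(s)\tan\theta_s},\qquad\hat G=\frac1\pi\sum_{|k|<2m}\rho_k\,\hat b_{|k|}\cos k\theta_s .$$

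With $b_k$ in place of $\hat b_k$, $\hat G$ would be the convolution $\int_{-\pi}^\pi J(t)G(\theta_s-t)\,dt$. Therefore

$$|\hat G-G(\theta_s)|\le9^mh\delta+\int_0^\pi J(t)|D(t)|\,dt,\tag{11}$$

where $D(t)=G(\theta_s+t)+G(\theta_s-t)-2G(\theta_s)$.

We split the integral at $\theta_s/2$. If $|\theta-\theta_s|\le\theta_s/2$, then $\xi\sim\theta^2/(2h)$ lies in $[s/5,3s]$ for large $m$. There $F,F',F''$ are bounded, and

$$G''(\theta)=h^{-2}F''(\xi)\tan^3\theta+\{3h^{-1}F'(\xi)+2F(\xi)\}\frac{\tan\theta}{\cos^2\theta}=\mathcal O(m^{1/2}).$$

So $D(t)=\mathcal O(m^{1/2}t^2)$ for $t\le\theta_s/2$, and by (10) this range contributes $\mathcal O(m^{-3/2})$. For $t>\theta_s/2$, (10) gives $J(t)=\mathcal O(m^{-1})$, while

$$\int_0^\pi|D|\le2hL(0)+2\pi G(\theta_s)=\mathcal O(m^{-1/2}).$$

This range also contributes $\mathcal O(m^{-3/2})$.

Dividing (11) by $\chi(s)\tan\theta_s$, which is of order $m^{-1/2}$, we obtain

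$$|\hat f(s)-f(s)|\le C(m^{-1}+9^m\delta).$$

Take $m=\lceil(\gamma/3)\log n\rceil$. Since $\log9<3$, A1 makes $9^m\delta$ polynomially small in probability, and part (i) follows. □

*Remark.* The negative assertion remains true if the rate is required only at each fixed $f$. Let $r_n=o\{(\log n)^{-2}\}$. Let $\mathcal B$ be a small open ball about $f_0$ in the complete space of functions $f_0+\Delta$, with $\Delta\in C^2$ supported in $[s-d,s+d]$ and $\int\Delta=0$. Any two members of $\mathcal B$ satisfy (8) with $\varepsilon$ proportional to their distance, so by (9) the map $f\mapsto p_f$ is continuous into $L_1$. By Fatou's lemma, the sets

$$\big\{f\in\mathcal B:\ \mathrm P_f(|\tilde f(s)-f(s)|>Nr_n)\le1/4\text{ for all }n\ge N\big\},\qquad N=1,2,\dots,$$

are closed in $\mathcal B$. If the error were $\mathcal O_p(r_n)$ at every $f$, they would cover $\mathcal B$, and by Baire's theorem one of them would contain a ball. The construction for part (ii), applied at the center of that ball, rules this out.
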